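# Optimal Estimation of an Unseen Phylogeny under Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted UniFrac distance and many other summaries of two microbial communities depend on the phylogeny and the abundances, but not on the names of the taxa. We study estimation of this underlying object, a tree carrying two distributions, up to isometry and under a Gromov–Wasserstein loss. For trees of height at most one with at most $s\ge2$ nodes, and $\mathrm{Pois}(n)$ reads from each community with $n\geq 1$, the minimax risk is shown to be of order

$$\min\left\{\sqrt{\frac sn},\ \frac1{1+\log^*s-\log^*(s/n)}\right\},$$

where $\log^*$ is the inverse of the tower function. One estimator, which needs no reference tree, is therefore consistent for all Lipschitz functionals at some depths $n=o(s)$. At $n=s$ the optimal error is of order $1/\log^*n$. For taxonomies with a fixed number $h\ge2$ of equally spaced ranks and all mass on the last rank, the sample complexity at a small fixed accuracy is of order $s/\log^{(h-1)}s$, where the logarithm is iterated $h-1$ times. The lower bounds hold already for a single Lipschitz functional on a known tree. Hence the logarithmic gain in sample size known for symmetric functionals and for UniFrac does not extend to Lipschitz phylogenetic functionals in general.

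**Keywords:** Gromov–Wasserstein distance; Minimax rate; Phylogenetic tree; Unseen species

## 1 Introduction

A sequencing experiment reveals only part of a microbial community. Rare taxa produce no reads, and their branches are missing from a tree built from the sample. Summaries computed on the observed tree can then be seriously biased. A leading example is the weighted UniFrac distance (Lozupone et al., 2007), which is the empirical Wasserstein distance on the phylogeny (Evans and Matsen, 2012).

Wang, Cai, and Li (2021) showed how to reduce this bias. They considered binary trees with $s$ nodes, height $d$ and branch lengths of constant order. When $\log n\lesssim\log(s/d)$, they found the optimal mean squared error to be of order $s\log(2^{d+2}/s)/(n\log n)$. Their moment-screening estimator thus does with $n$ reads what the plug-in estimator does with $n\log n$.

Without a tree, this gain has a general explanation. A distribution on $s$ symbols can be estimated up to permutation if and only if $n\gg s/\log s$, and the estimate can be plugged into any Lipschitz symmetric functional (Valiant and Valiant, 2011; Han, Jiao, and Weissman, 2018). Related results cover profile maximum likelihood (Acharya et al., 2017), several populations (Valiant and Valiant, 2013; Raghunathan, Valiant, and Zou, 2017) and finite populations (Jana, Polyanskiy, and Wu, 2020). As Wang, Cai, and Li (2021) point out, these methods do not apply directly on a tree, where taxa are not interchangeable. Their own method uses the fact that UniFrac is a sum over branches.

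This leaves two questions. Can the whole phylogeny, with its abundances and its unseen part, be recovered from fewer reads than there are taxa? And does every stable phylogenetic summary enjoy the logarithmic gain? We answer both by finding the minimax risk for estimating the tree and the two distributions up to isometry. For trees of height at most one with at most $s$ nodes, under Poisson sampling, it is of order

$$\psi(s,n)=\min\left\{\sqrt{\frac sn},\ \frac1{1+\log^*s-\log^*(s/n)}\right\}.\tag{1}$$

Here $\exp^{(j)}$ and $\log^{(j)}$ denote $j$-fold iterates, and $\log^*x=\min\{j\ge0:x\le\exp^{(j)}(1)\}$.

The first answer is yes. For instance, $n=s/\log^*s$ reads suffice as $s\to\infty$. The second answer is no, because (1) is also the minimax risk of the hardest single Lipschitz functional. We further locate where the logarithmic gain is lost. With a fixed number of equally spaced ranks and a small fixed accuracy, the required depth is $s/\log s$ for two ranks, $s/\log\log s$ for three, $s/\log\log\log s$ for four, and so on.

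These rates come from repetition. A subtree with too few reads cannot be estimated alone, but the number of its siblings with a given shape can be estimated when there are many of them. Each added rank exponentiates the number of possible shapes, and hence the size at which repetition is forced. Similar iterated logarithms occur in counting rooted trees of bounded depth (Pach et al., 2013).

Section 2 gives the model and treats the plug-in estimator. Section 3 constructs the new estimator. Section 4 establishes (1), and Section 5 treats a fixed number of ranks. All proofs are in the Supplementary Materials following Section 6.

## 2 Wasserstein Distance between Trees and the Plug-in Estimator

### 2.1 The Loss and the Poisson Model

Let $T=(V,E)$ be a finite rooted tree with positive branch lengths $L_e$ and path metric $d_T$. We assume that every node is within distance one of the root. The parameter is $\theta=(T,P,Q)$, where $P=\{p_v\}$ and $Q=\{q_v\}$ are distributions on $V$. Let $\Theta(s)$ be the set of such triples with $|V|\le s$.

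Write $D$ for the Wasserstein distance of order one, and define

$$\Delta(\theta,\theta')=\inf\{D(P,P')+D(Q,Q')\}.$$

The infimum is over all pseudometrics on $V\sqcup V'$ that extend $d_T$ and $d_{T'}$. This is the distance of Sturm (2006), written for two measures. It satisfies the triangle inequality by the usual gluing of metric spaces. Distances of this type were applied to phylogenetic shapes by Mémoli et al. (2021).

Let $\mathcal F$ be the class of functionals with $|F(\theta)-F(\theta')|\le\Delta(\theta,\theta')$. It contains the population UniFrac distance $D(P,Q)$. By coupling reads, it also contains:

- half of the quadratic diversity $\iint d_T\,dP\,dP$;
- half of the squared $L^2$ Zolotarev-type distance $-\frac12\iint d_T\,d(P-Q)\,d(P-Q)$;
- for every $k$, the expected length of the subtree joining $k$ reads from $P$, divided by $k$. This length is half that of the shortest closed tour through the reads.

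The read counts are independent, with $X_v\sim\mathrm{Pois}(np_v)$ and $Y_v\sim\mathrm{Pois}(nq_v)$. Estimators may be randomized and may depend on $s$ and $n$. We consider

$$R^*(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\Delta(\hat\theta,\theta),\qquad R^*_{\mathcal F}(\Theta)=\sup_{F\in\mathcal F}\inf_{\hat F}\sup_{\theta\in\Theta}\mathbb E|\hat F-F(\theta)|.$$

Taking $\hat F=F(\hat\theta)$ shows that $R^*_{\mathcal F}\le R^*$.

Our upper bounds use only the unlabeled subtree spanned by the root and the reads, with its branch lengths and counts. Our lower bounds hold even when $T$ is known and the counts are labeled. The results therefore apply under either convention. Constants $c$ and $C$ are universal unless a dependence is indicated.

### 2.2 The Plug-in Estimator

Let $\hat\theta_{\rm plug}$ be the observed tree with the two empirical distributions. Throughout, a zero measure is normalized to the point mass at the root.

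**Proposition 1.** *For $s\ge2$ and $n\ge1$, $\sup_{\Theta(s)}\mathbb E\Delta(\hat\theta_{\rm plug},\theta)\le4\sqrt{s/n}$. If $s\ge3$, this supremum is at least $c\min(1,\sqrt{s/n})$.*

The plug-in estimator thus needs $n\gg s$. To do better, we predict the unlabeled tree that a deeper experiment would have produced.

## 3 Hierarchical Extrapolation on a Tree

### 3.1 Hierarchies and Thinning

Suppose reads come in $r$ colors. Let $\mathcal H_0=\{0,1,\dots\}^r$ with the $\ell_1$ distance $d$, and call its zero vector $\emptyset$. Let $\mathcal H_{j+1}$ consist of the finite multisets of nonempty elements of $\mathcal H_j$, which are called children. An element of $\mathcal H_0$ describes a species, an element of $\mathcal H_1$ a genus, and so on. Write $|A|$ for the number of reads in $A$.

The distance $d$ on $\mathcal H_{j+1}$ is the least total cost of matching the children of two hierarchies, after padding with copies of $\emptyset$. By induction, $A$ and $A'$ can be made isomorphic by deleting $d(A,A')$ reads in total.

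For a finitely supported signed measure $\nu$ on $\mathcal H_j$, put

$$\|\nu\|_*=\sup\left\{\int f\,d\nu:\ f\text{ is 1-Lipschitz},\ f(\emptyset)=0\right\}.$$

Let $\nu_A=\sum_{a\in A}\delta_a$. Kantorovich duality and Birkhoff's theorem give the first of the following relations, and $d(U,\emptyset)=|U|$ gives the second:

$$d(A,A')=\|\nu_A-\nu_{A'}\|_*,\qquad\|\nu\|_*\le\sum_U|U|\,|\nu(U)|.\tag{2}$$

The thinning $A_\rho$ keeps each read independently with probability $\rho$ and removes empty nodes. If $\sum_i\rho_i\le\rho$, then $A_\rho$ can be *split* into independent thinnings of $A$ at rates $\rho_i$, all of them subsets of the observed reads. To do so, thin the data to rate $1-\prod_i(1-\rho_i)$. Then give each remaining read an independent pattern of memberships, drawn from its conditional law given that the pattern is nonempty.

### 3.2 A Bias Reduction Strategy

A sample at a higher rate cannot be generated from $A_\rho$. With signed weights, however, it can be generated in expectation, on the event that it is small.

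**Proposition 2.** *Let $\rho,z\in(0,1]$, let $L\ge1$ be an integer, and let $0<\eta\le1/2$. For any $j$ and $r$ there is a map $S\mapsto K(S)$ from $\mathcal H_j$ to signed measures on $\{U\in\mathcal H_j:|U|\le L\}$ such that $K(\emptyset)=\delta_\emptyset$,*

$$\|K(S)\|_1\le\exp\{C(z/\rho)(L+\log(1/\eta))^2\},$$

*and, for every $A\in\mathcal H_j$,*

$$\sum_{|U|\le L}\big|\mathbb EK(A_\rho)(U)-\mathbb P(A_z=U)\big|\le\eta.$$

This builds on the signed extrapolation of Good and Toulmin (1956) and its smoothing by Orlitsky, Suresh, and Wu (2016). Our proof uses Laguerre polynomials, which also appear in the analysis of binomial sampling by Jana, Polyanskiy, and Wu (2020). The bias bound is uniform in $A$, which lets us multiply several such maps without amplifying their biases.

We need two definitions. An *$(\varepsilon,G)$-estimator* on $\mathcal H_j$ at rate $\rho$ produces $\hat A\in\mathcal H_j$ from $A_\rho$ and satisfies

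$$\mathbb Ed(\hat A,A)\le\varepsilon|A|+G\quad\text{for all }A.$$

An *$(\varepsilon,M,\Lambda)$-kernel* on $\mathcal H_j$ at rate $\rho$ maps $S$ to a signed measure $K(S)$ on a fixed set $\mathcal N$ of nonempty hierarchies of size at most $M$. It satisfies $K(\emptyset)=0$ and:

- **(K1)** $\|\mathbb EK(A_\rho)-\delta_A\|_*\le\varepsilon|A|$ whenever $|A|\le M$;
- **(K2)** $\|\mathbb EK(A_\rho)\|_1\le2$ for every $A$;
- **(K3)** $M|\mathcal N|\sup_S\|K(S)\|_1\le\Lambda$.

**Proposition 3.** *Let $0<\varepsilon\le1/2$, $0<\rho\le1$, and let $M\ge2$ be an integer.*

*(a) If $M\ge\max\{1/\rho,1/\varepsilon,2r(j+1)\}$, there is an $(\varepsilon,M,e^{CM^3})$-kernel on $\mathcal H_j$ at rate $\rho$.*

*(b) If $r=2$ and $j\in\{0,1\}$, there is an $(\varepsilon,M,e^{C_\varepsilon/\rho}M^{C_\varepsilon})$-kernel on $\mathcal H_j$ at rate $\rho$.*

Part (a) suffices for (1). Part (b) gives the exact order in Section 5.

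### 3.3 The Estimator

Suppose an estimator and a kernel on $\mathcal H_j$ are available at rate $\rho$. Observe $A\in\mathcal H_{j+1}$ at rate $2\rho$, and split the data into two thinnings at rate $\rho$. Call a child $a$ *abundant* if it has at least $\rho M/2$ reads in the first thinning, and *rare* otherwise. From the second thinning compute

$$\hat\nu=\sum_{a\text{ abundant}}\delta_{\hat a}+\sum_{a\text{ rare}}K(a_\rho),\qquad\hat A\in\arg\min_{A'\in\mathcal H_{j+1}}\|\hat\nu-\nu_{A'}\|_*.\tag{3}$$

Unobserved children contribute zero, so $\hat\nu$ is a statistic. The minimum exists because $\|\nu_{A'}\|_*=|A'|$ and there are finitely many hierarchies of each size. Localizing first and then fitting a feasible object follows local moment matching and moment screening.

**Proposition 4.** *Suppose an $(\varepsilon,G)$-estimator and an $(\varepsilon,M,\Lambda)$-kernel exist on $\mathcal H_j$ at rate $\rho\le1/2$, with $M\ge\max(2G,12/\rho)/\varepsilon$. Then (3) is an $(8\varepsilon,2\Lambda^2/\varepsilon)$-estimator on $\mathcal H_{j+1}$ at rate $2\rho$.*

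**Algorithm 1** (Hierarchical extrapolation)

**Input:** the observed tree and counts, an integer $h$, a target depth $m\ge n$ and an accuracy $\varepsilon$.

1. Regard branches as line segments. Form a tree whose level-$j$ nodes are the points at distance $j/h$ from the root, and move each read up to the nearest such point.
2. Color each read by its community and its level, so that $r=2(h+1)$. Attach to each node above level $h$ a dummy path down to level $h$, and place that node's reads at its end. The data now form an element of $\mathcal H_h$.
3. Put $\rho=n/m$, $\rho_j=2^{j-h}\rho$ and $\varepsilon_j=8^{j-h}\varepsilon$. Start from the estimator $S\mapsto\lfloor S/\rho_0\rfloor$ on $\mathcal H_0$. Apply (3) recursively with parameters $(\rho_j,\varepsilon_j)$ and the thresholds in Section S.4 to obtain $\hat A\in\mathcal H_h$.
4. Give every branch of $\hat A$ length $1/h$. Move each read to the level named by its color, and normalize the counts of each community.

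**Output:** the resulting triple $\hat\theta$.

## 4 Theoretical Properties

The first result says that any sufficiently large hierarchy can be recovered, up to a small fraction of its reads, from an arbitrarily sparse sample.

**Theorem 1.** *Let $h,r\ge1$, $0<\varepsilon\le1/2$ and $0<\rho\le1$. There is an $(\varepsilon,G)$-estimator on $\mathcal H_h$ at rate $\rho$ with*

$$G\le\exp^{(h)}\left\{\left(\frac{C\,32^hr}{\varepsilon\rho}\right)^7\right\}.$$

*If $r=2$ and $h\ge2$, one may take $G\le\exp^{(h-1)}(C_{\varepsilon,h}/\rho)$.*

Rounding a tree to $h$ levels costs $O(1/h)$. Balancing this against the tower in Theorem 1 gives the upper bound.

**Theorem 2.** *For all $s\ge2$ and $n\ge1$, $R^*(\Theta(s))\le C\psi(s,n)$.*

The bound is attained by Algorithm 1 or by the plug-in estimator, depending on $(s,n)$. The same estimator satisfies $\mathbb E\sup_{F\in\mathcal F}|F(\hat\theta)-F(\theta)|\le C\psi(s,n)$ on $\Theta(s)$. The next result shows that designing a separate estimator for each functional cannot improve the worst case.

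**Theorem 3.** *For all $s\ge2$ and $n\ge1$, $R^*_{\mathcal F}(\Theta(s))\ge c\psi(s,n)$. The bound holds on a single known tree, which depends on $s$ and $n$.*

Together, these theorems give $R^*\asymp R^*_{\mathcal F}\asymp\psi(s,n)$ on $\Theta(s)$. There are three regimes.

- If $n\gtrsim s(\log^*s)^2$, the rate is $\sqrt{s/n}$ and the plug-in estimator is optimal.
- If $s\le n\le s(\log^*s)^2$, the rate is $1/\log^*s$. By comparison, a sorted distribution can be estimated at $n=s$ with error of order $1/\sqrt{\log s}$ (Han, Jiao, and Weissman, 2018).
- If $n\le s$ and $s\to\infty$, consistent estimation is possible if and only if, for every fixed $j$, eventually $n\ge s/\log^{(j)}s$.

## 5 Estimation with a Fixed Number of Taxonomic Ranks

Let $\Theta(s,h)\subset\Theta(s)$ consist of the triples in which all branches have length $1/h$ and both distributions are supported at level $h$. No rounding is needed in Algorithm 1, and two colors suffice.

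**Theorem 4.** *Fix $h\ge2$.*

*(a) For every $\varepsilon>0$ there is $C_{\varepsilon,h}$ such that $R^*(\Theta(s,h))\le\varepsilon$ whenever $s\ge C_{\varepsilon,h}$ and $n\ge C_{\varepsilon,h}\,s/\log^{(h-1)}s$.*

*(b) If $s\ge C_h$ and $n\le c\,s/\log^{(h-1)}s$, then $R^*_{\mathcal F}(\Theta(s,h))\ge c/h$, even on a single known tree.*

Table 1: Order of the required depth for fixed $h$ and a sufficiently small fixed accuracy. The first column is the known result for sorted distributions.

| Ranks | 1 | 2 | 3 | $h\ge2$ |
|---|---|---|---|---|
| Reads | $s/\log s$ | $s/\log s$ | $s/\log\log s$ | $s/\log^{(h-1)}s$ |

Recovering how unseen species are grouped into genera therefore needs the same order of depth as recovering their abundances alone. Each further rank replaces the gain by its logarithm.

## 6 Concluding Remarks

The unlabeled phylogeny plays the role for phylogenetic functionals that the sorted distribution plays for symmetric ones. It can be estimated at sublinear depth, but the saving is much smaller than a logarithm once there are three ranks. The logarithmic gain for UniFrac must therefore rely on more than its invariance and its Lipschitz continuity.

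The results are information-theoretic. We do not claim that Algorithm 1 runs in polynomial time, and our constants are far too large to guide study design. The hard functionals are truncated distances to sets of triples, so the lower bounds do not rule out faster rates for a particular standard index. The optimal dependence on $\varepsilon$ in Theorem 4 remains open.

## Supplementary Materials

### S.1 Proof of Proposition 1

On a tree of height at most one, let $\mu$ be a nonnegative measure with normalization $\bar\mu$. Then

$$D(\bar\mu,P)\le\|\bar\mu-P\|_1\le2\|\mu-P\|_1.\tag{4}$$

The upper bound follows from $\mathbb E\|X/n-P\|_1\le\sum_v\sqrt{p_v/n}\le\sqrt{s/n}$.

For the lower bound, let $P=Q$ be uniform on the $k=s-1$ leaves of a star with unit branches. In any gluing, an observed leaf $x$ is at distance less than one from at most one true leaf. So mass at least $(\hat p_x-1/k)_+$ travels distance at least one. Given $N\ge1$ reads from $P$, this yields $\Delta\ge\frac12\|\hat P-P\|_1$.

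A centered binomial $Z$ with variance $\sigma^2$ has $\mathbb EZ^4\le\sigma^2+3\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\frac12\min(\sigma^2,\sigma)$. Hence $\mathbb E(\|\hat P-P\|_1\mid N)\ge c\min(1,\sqrt{k/N})$. Finally, $\mathbb P(1\le N\le4n)\ge1/3$. ∎

### S.2 Proof of Proposition 2

If $z\le\rho$, let $K(S)$ be the law of $S_{z/\rho}$ restricted to sizes at most $L$. Otherwise put $u=z/\rho>1$. By conditioning on $A_z=B$, it suffices to approximate $\delta_B\mathbf 1\{|B|\le L\}$ from $S=B_{1/u}$.

The Laguerre polynomials $\mathcal L_k(x)=\sum_l\binom kl(-x)^l/l!$ satisfy

$$(xe^{-x}\mathcal L_k')'=-ke^{-x}\mathcal L_k,\qquad|\mathcal L_k(x)|\le e^{x/2}\quad(x\ge0);$$

see Szegő (1939, Section 5.1 and (7.21.3)). Since $\mathbb E\binom Il=\binom klv^{-l}$ for $I\sim\mathrm{Bin}(k,1/v)$, we also have $\mathbb E\mathcal L_I(vx)=\mathcal L_k(x)$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,R]$ and zero beyond $R+1$, with derivative bounds independent of $R$. For $k\ge1$, two integrations by parts give

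$$\left|\int_0^\infty\chi e^{-x}\mathcal L_k\right|=\frac1k\left|\int_R^{R+1}(xe^{-x}\chi')'\mathcal L_k\right|\le\frac{C(R+1)e^{-R/2}}k.$$

Fix a large universal $R$, and let $Z$ have density proportional to $\chi(x)e^{-x}$. Then $q_0(k)=\mathbb E\mathcal L_k(Z)$ satisfies $q_0(0)=1$ and $|q_0(k)|\le1/(2k+2)$ for $k\ge1$. The function $g_v(i)=\mathbb E\mathcal L_i(vZ)$ is unbiased for $q_0(k)$ under $\mathrm{Bin}(k,1/v)$. It satisfies $g_v(0)=1$ and $|g_v|\le e^{Cv}$.

Set $N=L+\lceil\log_2((L+1)/\eta)\rceil$ and $v=2Nu$. Given $i$ reads observed at rate $1/u$, split them into one thinning at rate $1/(2u)$ and $N$ thinnings at rate $1/v$. Call their sizes $I_0,I_1,\dots,I_N$, and define

$$g(i)=\mathbb E\left[\mathbf 1\{I_0=0\}\prod_{l=1}^Ng_v(I_l)\ \Big|\ i\right].$$

Then $g(0)=1$. Since $\mathbb P(I_0=0\mid i)=2^{-i}$, we have $|g(i)|\le2^{-i}e^{CN^2u}$. By independence of the thinnings,

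$$q(k):=\mathbb Eg(\mathrm{Bin}(k,1/u))=q_0(k)^N\left(1-\frac1{2u}\right)^k.$$

Summing over subsets of the reads, put

$$K(S)=\sum_{U\subset S,\,|U|\le L}u^{|U|}g(|S|-|U|)\,\delta_U.$$

Its expectation is $\sum_{U\subset B,|U|\le L}q(|B|-|U|)\delta_U$. The term $U=B$, if present, is the target. For each $l\le L$ with $k=|B|-l\ge1$, there are $\binom{k+l}l\le(k+1)^N$ subsets of size $l$. The other terms therefore have total absolute weight at most $(L+1)2^{-N}\le\eta$.

Finally, $\binom{|S|}l\le2^{|S|}$ gives $\|K(S)\|_1\le(L+1)(2u)^Le^{CN^2u}$. This is the required bound because $N\le C(L+\log(1/\eta))$. ∎

### S.3 Proof of Proposition 3

**Part (a).** Use Proposition 2 with $z=1$, $L=M$ and $\eta=\varepsilon/M$, and delete the atom at $\emptyset$. Conditions (K1) and (K2) follow, using (2).

A hierarchy is determined by listing its reads in depth-first order and recording, for each, its color and the level of its common ancestor with the preceding read. Thus $|\mathcal N|\le(2r(j+1))^M\le M^M$, and (K3) follows.

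**Part (b).** It suffices to treat $j=1$. For $j=0$, regard a species as a genus with one child, and push the kernel forward under summation of children. This map is 1-Lipschitz and preserves size. It also suffices to take $\varepsilon$ small and prove (K1) with $C\varepsilon$ in place of $\varepsilon$. Write $B=|A|$.

*Step 1: a small net.* For $a\in\mathcal H_0$ with $2^i\le|a|<2^{i+1}$, obtain $\bar a$ by rounding both coordinates down to multiples of $\lceil\varepsilon2^{i-1}\rceil$. Then $|a-\bar a|\le\varepsilon|a|$, and $\bar a$ takes at most $C_\varepsilon$ values for each $i$. Let $R\le C_\varepsilon\log M$ be the total number of values for $1\le|a|\le M$.

Given $1\le B\le M$, replace each child $a$ of $A$ by $\bar a$. Then round the multiplicity of each value $x$ down to $k_x\lceil\varepsilon B/(R|x|)\rceil$, with $k_x$ an integer. The result $\bar A$ satisfies $|\bar A|\le B$ and $d(\bar A,A)\le2\varepsilon B$. It is determined by $B$ and $(k_x)$, where $\sum_xk_x\le R/\varepsilon$. Hence the set $\mathcal N_0$ of all these hierarchies, together with $\emptyset$, has at most $1+M2^{R+R/\varepsilon}\le M^{C_\varepsilon}$ elements.

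*Step 2: an ideal experiment when the size is roughly known.* Fix a guess $b\ge1$ and a power of two $w$, to be chosen large depending only on $\varepsilon$. For $0\le i\le\lceil\log_2M\rceil$, put

$$z_i=\min(1,w2^{-i}),\qquad\kappa_i=\min\{1,w(i+1)^42^i/b\},\qquad L_i=w^3(i+1)^6.$$

Independently for each $i$, keep each child of $A$ with probability $\kappa_i$ and thin the result at rate $z_i$. Call the outcome $S_i$.

Let $\phi_i$ be the piecewise linear tent that equals one at $2^i$ and vanishes outside $(2^{i-1},2^{i+1})$. These tents sum to one on $[1,M]$. Define

$$\tilde\nu=\sum_i\kappa_i^{-1}\sum_{x\in S_i}\phi_i(|x|/z_i)\,\delta_{x/z_i}.$$

If some $|S_i|>L_i$, which we call overflow, set $U_b=\emptyset$. Otherwise let $U_b$ minimize $\|\tilde\nu-\nu_U\|_*$ over $U\in\mathcal N_0$ with $|U|\le b/\varepsilon$. We claim that

$$\mathbb Ed(U_b,A)\le9\varepsilon B\quad\text{if }B\le M\text{ and }\varepsilon B\le b\le B/\varepsilon^2.\tag{5}$$

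Under these conditions $\mathbb E|S_i|\le w^2(i+1)^4/\varepsilon$, so overflow has probability at most $2/(\varepsilon w)$.

Let $\xi_{ia}$ indicate that child $a$ is kept. Let $\tilde a_i$ be its thinning divided by $z_i$, which is independent of $\xi_{ia}$. Then

$$\tilde\nu-\nu_A=\sum_{i,a}\frac{\xi_{ia}}{\kappa_i}\big[\phi_i(|\tilde a_i|)\delta_{\tilde a_i}-\phi_i(|a|)\delta_a\big]+\sum_{i,a}\left(\frac{\xi_{ia}}{\kappa_i}-1\right)\phi_i(|a|)\delta_a.\tag{6}$$

Let $e_i(a)$ be the expected $\|\cdot\|_*$ norm of the square bracket. It vanishes if $z_i=1$, so suppose $z_i=w2^{-i}$. For every 1-Lipschitz $f$ with $f(\emptyset)=0$, the function $f(x)\phi_i(|x|)$ is 5-Lipschitz. Thus

$$e_i(a)\le5\,\mathbb E|\tilde a_i-a|\le5\sqrt{2|a|2^i/w}.$$

We use this when $2^i\le4|a|$. When $2^i>4|a|$, we have $\phi_i(|a|)=0$ and $e_i(a)\le2^{i+1}\mathbb P(Z>w/2)$, where $Z$ is binomial with mean $\mu=w|a|2^{-i}<w/4$. Chebyshev's inequality and the second factorial moment give

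$$\mathbb P(Z>w/2)\le\min(16\mu,4\mu^2)/w^2\le8\mu^{3/2}/w^2.$$

So in this case $e_i(a)\le16|a|\sqrt{|a|2^{-i}/w}$. Summing the two geometric series, the first sum in (6) has expected norm at most $CB/\sqrt w$.

In the second sum, replacing $\delta_a$ by $\delta_{\bar a}$ costs at most $2\varepsilon B$ in expectation. Only indices with $\kappa_i<1$ contribute. For each of them, at most $2^{1-i}B$ children occur, and $\bar a$ takes at most $C_\varepsilon$ values, each of size at most $2^{i+1}$. Apply (2) and bound the mean absolute value of each coefficient by its standard deviation. The total is at most

$$\sum_{i:\kappa_i<1}C_\varepsilon2^i\sqrt{2^{-i}B/\kappa_i}\le C_\varepsilon\sqrt{Bb/w}\sum_i(i+1)^{-2}\le C_\varepsilon B/\sqrt w.$$

Choose $w$ so that overflow has probability at most $\varepsilon$ and $\mathbb E\|\tilde\nu-\nu_A\|_*\le3\varepsilon B$. Without overflow, $\bar A$ is a candidate for $U_b$, so $d(U_b,A)\le2\|\tilde\nu-\nu_A\|_*+2\varepsilon B$. This proves (5).

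*Step 3: simulating the experiment.* Split $A_\rho$ into thinnings at rates $\rho_i=\rho/(4(i+1)^2)$, and one more at rate $\rho/2$. In the $i$th thinning, keep each child with probability $\kappa_i$. This commutes with thinning of reads. Apply Proposition 2 with parameters $\rho_i$, $z_i$, $L_i$ and $\eta_i=\varepsilon^22^{-i-1}$.

Take the product of these signed measures, push it forward under $(S_i)\mapsto U_b$, and delete the atom at $\emptyset$. Call the result $K_b$. Let $\mu_b$ be the law of $U_b$ with that atom deleted. By independence, for every $A$,

$$\|\mathbb EK_b-\mu_b\|_1\le\prod_i(1+\eta_i)-1\le2\varepsilon^2.\tag{7}$$

Moreover,

$$\log\|K_b\|_1\le C\sum_i\frac{z_i}{\rho_i}\big(L_i+\log(1/\eta_i)\big)^2\le\frac{C_\varepsilon}\rho,$$

because $z_i\le w2^{-i}$ while the other factors grow polynomially in $i$.

*Step 4: removing the guess.* Put $q_0=\mathbf 1\{B=0\}$ and $q_l=\mathbb P(\mathrm{Bin}(B,2^{-l})\le1)$ for $l\ge1$. Let $\omega_l=q_{l+1}-q_l\ge0$.

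Apply Proposition 2 to the remaining thinning with $z=2^{-l}$, $L=1$ and $\eta=\varepsilon^24^{-l}$. Let $\hat q_l$ be the total mass of the result for $l\ge1$, and its mass at $\emptyset$ for $l=0$. Then $|\mathbb E\hat q_l-q_l|\le\varepsilon^24^{-l}$ and $|\hat q_l|\le e^{C_\varepsilon/\rho}$. On the empty sample, $\hat q_l=1$.

With $J=\lceil\log_2(M/\varepsilon^2)\rceil$, define

$$K=\sum_{l=0}^J(\hat q_{l+1}-\hat q_l)K_{2^l},$$

averaged over the auxiliary randomness. Then $K(\emptyset)=0$, and (K3) holds with $\mathcal N=\mathcal N_0\setminus\{\emptyset\}$. Before averaging, the two factors in each term are independent. Hence

$$\mathbb EK=\sum_{l\le J}(\omega_l+\zeta_l)\,\mathbb EK_{2^l},\qquad|\zeta_l|\le2\varepsilon^24^{-l}.$$

Together with (7), this gives (K2).

Now let $1\le B\le M$. We have $\omega_l\le1-q_l\le(B2^{-l})^2$, and so $\sum_l2^l\omega_l\le CB$. The measures with index $l$ are supported on sizes at most $2^l/\varepsilon$. By (2) and (7),

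$$\Big\|\mathbb EK-\sum_{l\le J}\omega_l\mu_{2^l}\Big\|_*\le\sum_l\frac{2^l}\varepsilon\big(2|\zeta_l|+2\varepsilon^2\omega_l\big)\le C\varepsilon B.$$

Also,

$$\Big\|\sum_{l\le J}\omega_l\mu_{2^l}-\delta_A\Big\|_*\le\sum_{l\le J}\omega_l\,\mathbb Ed(U_{2^l},A)+(1-q_{J+1})B.$$

The last term is at most $\varepsilon^4B$. The sum has three ranges.

- For $\varepsilon B\le2^l\le B/\varepsilon^2$, (5) bounds the contribution by $9\varepsilon B$.
- For $2^l<\varepsilon B$, the distance is at most $2B$. The total weight is the probability that a binomial with mean above $1/(2\varepsilon)$ is at most one. This is at most $C\varepsilon$ by Chebyshev's inequality.
- For $2^l>B/\varepsilon^2$, the contribution is at most $\sum_l(B2^{-l})^22^{l+1}/\varepsilon\le4\varepsilon B$.

This proves (K1). ∎

### S.4 Proofs of Proposition 4 and Theorem 1

**Proposition 4.** By Markov's inequality, a child $a$ is abundant with probability at most $2|a|/M$. The two thinnings are independent. Hence the expected error from treating $a$ as abundant is at most $\varepsilon|a|+2G|a|/M\le2\varepsilon|a|$.

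Next consider the bias from treating $a$ as rare. If $|a|\le M$, it is at most $\varepsilon|a|$ by (K1). If $|a|>M$, it is at most $2M+|a|\le3|a|$ by (K2). In that case Chebyshev's inequality shows that $a$ is rare with probability at most $4/(\rho M)\le\varepsilon/3$.

Given the first thinning, the measures $K(a_\rho)$ are independent, and there are at most $|A|$ of them. By (2), (K3) and a variance bound at each point of $\mathcal N$, their centered sum has expected norm at most $\Lambda\sqrt{|A|}\le\varepsilon|A|+\Lambda^2/\varepsilon$.

Altogether, $\mathbb E\|\hat\nu-\nu_A\|_*\le4\varepsilon|A|+\Lambda^2/\varepsilon$. The projection in (3) at most doubles the error. ∎

**Theorem 1.** Use $\rho_j=2^{j-h}\rho$ and $\varepsilon_j=8^{j-h}\varepsilon$. On $\mathcal H_0$, the estimator $\lfloor S/\rho_0\rfloor$ has error at most

$$\sqrt{r|A|/\rho_0}+r\le\varepsilon_0|A|+2r/(\varepsilon_0\rho_0).$$

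So we may take $G_0=C_132^hr/(\varepsilon\rho)$, with $C_1$ a large universal constant.

Suppose we have an $(\varepsilon_j,G_j)$-estimator at rate $\rho_j$, with $G_j\ge G_0$. The choice $M=\lceil G_j^2\rceil$ meets the hypotheses of Propositions 3(a) and 4. They allow us to take $G_{j+1}=\exp(G_j^7)$. Then

$$8G_{j+1}^7\le\exp(8G_j^7),\tag{8}$$

and the first assertion follows by iteration.

For the second assertion, let constants depend on $\varepsilon$ and $h$. At $j=0$ and $j=1$, use Proposition 3(b) with $M=\lceil\max(2G_j,12/\rho_j)/\varepsilon_j\rceil$. From $G_0\le C/\rho$ we obtain $G_1\le e^{C/\rho}$, and then $G_2\le e^{C'/\rho}$. Increase $G_2$ to $G_0$ if necessary, and apply (8) for the remaining $h-2$ steps. ∎

### S.5 Proofs of Theorems 2 and 4(a)

We first show that Algorithm 1, built on an $(\varepsilon,G)$-estimator at rate $n/m$, satisfies on $\Theta(s)$

$$\mathbb E\Delta(\hat\theta,\theta)\le\frac2h+4\varepsilon+\frac{2G}m+4\sqrt{\frac sm}.\tag{9}$$

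On $\Theta(s,h)$ the term $2/h$ is absent.

Apply Step 1 of the algorithm to all of $T$. This gives a tree $T^h$, a map $\pi$ from $V$ to its nodes, and the image triple $\theta^h$. Write $|v|$ for distance to the root and $v\wedge w$ for the last common ancestor. Then

$$d_{T^h}(\pi v,\pi w)=\big(\lfloor h|v|\rfloor+\lfloor h|w|\rfloor-2\lfloor h|v\wedge w|\rfloor\big)/h,$$

which is within $2/h$ of $d_T(v,w)$. Consequently the cross-distances $\min_w\{d_T(v,w)+1/h+d_{T^h}(\pi w,y)\}$ define a gluing. It shows that $\Delta(\theta,\theta^h)\le2/h$.

Let $A\in\mathcal H_h$ encode a Poisson sample of depth $m$. Then $\mathbb E|A|=2m$, and the observed hierarchy has the law of $A_{n/m}$. Deleting $d(\hat A,A)$ reads leaves a common part of $\hat A$ and $A$. Glue the tree of $\hat A$ to $T^h$, with its dummy paths, along the root and this common part.

The result is a tree of height one that contains both trees isometrically. On it, the estimated and deep-sample count measures differ in total by at most $d(\hat A,A)$ in $\ell_1$. Divide the counts by $m$ and apply (4) as in Section S.1. This proves (9).

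**Theorem 2.** Proposition 1 gives the bound $4\sqrt{s/n}$. Put

$$t=\max(1,s/n),\qquad\ell=\log^*s-\log^*t.$$

It remains to achieve $C/(1+\ell)$. Since $\Delta\le4$, we may assume that $\ell$ exceeds a large constant.

Take $h=\lfloor\ell/2\rfloor$, $m=sh^2$ and $\varepsilon=1/h$. If $n\ge m$, the plug-in estimator has risk at most $4/h$. Otherwise $\rho=n/m\ge1/(th^2)$, and Theorem 1 gives $G\le\exp^{(h)}(y)$ with $y=\max(C^h,t)^{14}$. Therefore

$$\log^*G\le h+\log^*t+\log^*h+C<\log^*s.$$

So $G<s$, and (9) is at most $12/h$. ∎

**Theorem 4(a).** Assume $\varepsilon\le1/2$ and take $m=s/\varepsilon^2$. If $n\ge m$, use Proposition 1. Otherwise, the second assertion of Theorem 1 gives $G\le s$ as soon as $C_{\varepsilon,h}\,m/n\le\log^{(h-1)}s$. Then (9) is at most $10\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

### S.6 Proofs of Theorems 3 and 4(b)

We hide one bit in each of many genera. We then arrange the genera so that no relabeling can cheaply exchange them.

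**Lemma 1** (Hiding a bit). *There are universal $c_0\in(0,1/2)$ and $B_0$ with the following property. Let $B\ge B_0$ be even, $\lambda>0$ and $0<\delta\le1$. Suppose that either (i) $\delta\le c_0/\sqrt\lambda$, or (ii) $\delta=1$ and $\lambda\le c_0B/\log B$. Then there are finitely supported priors $\pi_0,\pi_1$ on probability vectors in $\mathbb R^B$, and numbers $y\ge0$ and $B_1$, such that:*

1. *All entries are at most $B^{-1/2}$.*
2. *Under $\pi_1$, at least $B_1$ entries are at least $\max(c_0/B,\ y+c_0\delta/B)$. Under $\pi_0$, at most $B_1-c_0B$ entries exceed $y$.*
3. *The two mixtures of $\bigotimes_i\mathrm{Pois}(\lambda p_i)$ are within $1/50$ in total variation.*

*Proof.* In case (i), let $\pi_0$ be the point mass at the uniform vector. Let $\pi_1$ be the point mass at a vector with half its entries $(1+\delta)/B$ and half $(1-\delta)/B$. Take $y=1/B$ and $B_1=B/2$. The Kullback–Leibler divergence is at most $\lambda\delta^2$, and Pinsker's inequality applies.

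Case (ii) is a version of the moment-matching constructions of Valiant and Valiant (2011) and Wu and Yang (2016). Let $L=\lceil2\log_2B\rceil$ and $Z=\{0,2,3,5\}\cup\{1,4,\dots,L^2\}$. Define

$$\sigma_0=1,\qquad\sigma_x=-\prod_{x'\in Z\setminus\{0,x\}}(1-x/x')^{-1}\quad(x\in Z\setminus\{0\}).$$

These are proportional to the divided-difference weights on $Z$. Hence $\sum_x\sigma_xx^k=0$ for $0\le k\le L$. We have

$$\prod_{k\le L,\,k\ne i}|1-i^2/k^2|^{-1}=\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le2,$$

so the three additional points give $|\sigma_{i^2}|\le Ci^{-6}$. The weights at $2,3,5$ are bounded, because $\prod_{k\geq 1}|1-x/k^2|$ converges to a positive number for these $x$. Thus $\sum_x(1+x^2)|\sigma_x|\le C$.

Normalize the positive and negative parts of $\sigma$ to laws $\mu_0$ and $\mu_1$. They share their first $L$ moments, have a common mean $a\in[1,C]$, and have bounded variance. Also $\mu_0(0)\ge c$, while $\mu_1$ is supported on $[1,L^2]$.

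Draw $x_1,\dots,x_B$ independently from $\mu_v$, and write $\Sigma=\sum_ix_i$. Condition on $aB/2\le\Sigma\le2aB$. For $v=0$, also condition on having at least $\mu_0(0)B/2$ zeros. By Chebyshev's inequality, this removes probability at most $C/B$. Let $\pi_v$ be the law of $p=x/\Sigma$. Properties 1 and 2 hold with $y=0$ and $B_1=B$.

Put $\tau=\lambda/(aB)$. For small $c_0$ we have $2e\tau L\le1/2$. Expand the Poisson probabilities in powers of $\tau x$. The mixtures of $\mathrm{Pois}(\tau x)$ over $\mu_0$ and $\mu_1$ then differ in $\ell_1$ by at most

$$\sum_{k>L}\frac{(2\tau L^2)^k}{k!}\le\sum_{k>L}(2e\tau L)^k\le2^{-L}.$$

For $B$ coordinates, and after conditioning, the total variation is at most $C/B$.

It remains to replace the mean vector $\tau x$ by $\lambda p$. These vectors are proportional, so only the total count distinguishes them. The Hellinger bound gives

$$\mathrm{TV}\big(\mathrm{Pois}(\tau\Sigma),\mathrm{Pois}(\tau aB)\big)\le\sqrt\tau\,\big|\sqrt\Sigma-\sqrt{aB}\big|,$$

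whose mean is at most $C\sqrt\tau$. Since $\tau\le c_0/\log B$, property 3 holds for large $B_0$. ∎

From now on we enlarge the even constant $B_0$ whenever needed.

**A tree whose sibling subtrees are dissimilar.** We use the following form of the Gilbert–Varshamov bound. If $0<\eta<1/2$ and $f\ge6/\eta$, then a set of size $f$ has at least $\exp(\eta^3f/12)$ subsets of a common size $k\ge2$ with pairwise intersections at most $\eta k$.

To see this, put $a=\lceil2/\eta\rceil$ and $k=\lfloor f/a\rfloor\ge\eta f/6$. View words in $\{1,\dots,a\}^k$ as subsets of size $k$. By Hoeffding's inequality, a fraction at most $e^{-\eta^2k/2}$ of all words agree with a given word in more than $\eta k$ places. Greedy selection gives the claim.

Put $\eta_j=2^{-j}/20$ and $f_0=\lfloor\log B/(4\log100)\rfloor$. Choose such a family of $k_0$-subsets of $\{1,\dots,f_0\}$, with $\eta=\eta_0$. Each member $I$ defines a *type of height one*, or genus. It is a star with two kinds of leaves:

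- *label* leaves: for each $i\in I$, there are $100^i$ leaves of mass $100^{-i}/(2k_0)$;
- *payload* leaves: $B$ leaves with masses $p/2$, where $p$ may be any vector in the support of either prior in Lemma 1.

There are at most $W=2B^{1/4}$ label leaves.

Given $f_j$ types of height $j$, choose a family of $k_j$-subsets of them, with $\eta=\eta_j$. Each subset defines a type of height $j+1$, by attaching its members to a new root with weights $1/k_j$.

Put $g_j=\eta_j^3f_j/24$. For large $B_0$, we have $g_0\ge\max(20,c_1\log B)$ with $c_1>0$ universal. Since $f_{j+1}\ge e^{2g_j}$, induction gives $g_j\ge20+3j$ and $g_{j+1}\ge e^{g_j}$. Thus the construction never stops, and

$$f_j\ge\exp^{(j)}(c_1\log B).\tag{10}$$

For two trees of the same height with leaf distributions $P$ and $P'$, define their *overlap* as the maximum of $\sum_x\min\{P(x),P'(\varphi x)\}$. The maximum is over root-preserving isomorphisms $\varphi$ between subtrees, and the sum is over the original leaves in the domain of $\varphi$.

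**Lemma 2.** *Distinct types of the same height have overlap at most $3/4$, whatever their payloads.*

*Proof.* At height one, pairs of payload leaves contribute at most $1/2$. Pairs of one label leaf and one payload leaf contribute at most $WB^{-1/2}\le1/20$. Label leaves with equal indices contribute at most $\eta_0/2$. Those with indices $i\ne i'$ contribute at most $100^{-|i-i'|}/(2k_0)$, and these terms sum to at most $1/99$.

From height $j$ to height $j+1$ the bound increases by at most $\eta_j$, since at most $\eta_jk_j$ matched children have the same type. Finally, $\sum_j\eta_j=1/10$. ∎

Now suppose that

$$B_0\le B\le s/128,\qquad2\le h\le s/2,\qquad\exp^{(h-1)}(c_1\log B)\ge s/(4B).\tag{11}$$

Put $N_0=\lfloor s/(4B)\rfloor$. Let $S_j$ be the number of genera in a type of height $j$, so that $S_1=1$ and $S_{j+1}\le f_jS_j$. Take the least $j\ge1$ with $f_jS_j\ge N_0$. Then $S_j\le N_0$, and $j\le h-1$ by (10).

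Attach $\lfloor N_0/S_j\rfloor$ distinct types of height $j$ to a root with equal weights. Add a path above the root if necessary, so that all leaves are at level $h$. The resulting tree $T$ has $N$ genera, each of mass $1/N$, where

$$\max\{16,s/(16B)\}\le N\le s/(4B).$$

It has at most $N(B+W+2)+h\le s$ nodes. Give the leaf branches length $\beta$ and all other branches length $\alpha$, where $0<\alpha\le\beta$ and $\beta+(h-1)\alpha\le1$.

Take $P=Q$, and apply Lemma 1 with $\lambda=n/N\le16nB/s$ and an admissible $\delta$. For $v\in\{0,1\}^N$, let $\Theta_v$ consist of the triples on $T$ in which genus $g$ has its payload in the support of $\pi_{v_g}$. Put $\gamma=\min(\alpha,\beta\delta)$.

**Lemma 3.** *If $\theta\in\Theta_v$ and $\theta'\in\Theta_{v'}$, then $\Delta(\theta,\theta')\ge c_0^2\gamma\,\|v-v'\|_1/(8N)$.*

*Proof.* Fix a gluing of the two copies of $T$. Call two leaves in different copies partners if their distance is less than $\alpha$. Within a copy, distinct values of the distance between leaves, including zero, differ by at least $2\alpha$. So partnership is a distance-preserving partial bijection $\varphi$. Distances determine the levels of common ancestors, and hence $\varphi$ extends to a root-preserving isomorphism between subtrees.

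In any coupling of $P$ and $P'$, the mass leaving a leaf $x$ costs at least

$$\alpha P(x)\ \text{ if $x$ has no partner},\qquad\beta\,(P(x)-P'(\varphi x))_+\ \text{ otherwise}.\tag{12}$$

The second bound holds because every other leaf of the second copy is at distance at least $2\beta-\alpha\ge\beta$ from $x$.

Call an internal node *displaced* if $\varphi$ is undefined there or does not fix it. A maximal displaced node has a fixed parent. It is therefore unmatched, or matched to a sibling of equal mass and different type. By Lemma 2 and (12), its subtree costs at least $\alpha/4$ times its mass. These subtrees are disjoint and contain exactly the displaced genera. So the displaced genera cost at least $\alpha/(4N)$ each on average.

Consider a fixed genus with $v_g=1$ and $v'_g=0$. In its second copy, at most $B_1-c_0B+W\le B_1-c_0B/2$ leaves have mass above $y/(2N)$. Hence at least $c_0B/2$ of the heavy payload leaves in the first copy have no partner of mass above $y/(2N)$. By (12), each of them costs at least $c_0\gamma/(2NB)$. The genus thus costs at least $c_0^2\gamma/(4N)$.

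By symmetry, we may assume that at least half of the differing coordinates have $(v_g,v'_g)=(1,0)$. Summing the costs proves the lemma. ∎

**Lemma 4.** *There is $F\in\mathcal F$ such that every estimator has risk at least $c\gamma$ for $F$ at some point of $\bigcup_v\Theta_v$.*

*Proof.* Choose $\mathcal C\subset\{0,1\}^N$ with $|\mathcal C|\ge e^{N/8}$ and pairwise Hamming distances at least $N/4$. By Lemma 3, the sets $\Theta_v$ for $v\in\mathcal C$ are separated by $\Gamma=c_0^2\gamma/32$.

Draw $v$ uniformly from $\mathcal C$, and then draw the payloads independently from $\pi_{v_g}$. The pooled payload counts are sufficient, and in each genus they have means $\lambda p$.

Two laws at total variation distance $u$ can be written as mixtures that share a component of weight $1-u$. By Lemma 1, each genus therefore gives mutual information at most $(\log2)/50$ about its bit. The genera are independent given $v$, so the total information is at most $N(\log2)/50$. By Fano's inequality, every decoder succeeds with probability at most

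$$8\log2\,(1/50+1/N)<1/2.$$

In particular, an independent posterior draw $v'$ differs from $v$ with probability at least $1/2$.

We now assign random values on the packing, a standard way to obtain hard functionals (see, e.g., Nemirovski, 2000). For $\xi\in\{0,1\}^{\mathcal C}$, put

$$F_\xi(\theta)=\min\Big\{\Gamma,\ \Delta\Big(\theta,\bigcup_{v:\,\xi_v=0}\Theta_v\Big)\Big\},$$

where the distance to the empty set is infinite. Then $F_\xi\in\mathcal F$ and $F_\xi=\Gamma\xi_v$ on $\Theta_v$.

Since $v$ and $v'$ have the same joint law with the data, the Bayes risk for $F_\xi$ is at least $\frac\Gamma2\mathbb E|\xi_v-\xi_{v'}|$. The average of this bound over uniform $\xi$ is at least $\Gamma/8$. Some $\xi$ attains at least the average. ∎

**Theorem 3.** If $s$ is bounded by a universal constant, then $\psi(s,n)\asymp n^{-1/2}$. Use a single unit branch, with $Q$ at the root and $P$ giving the leaf mass $1/2$ or $1/2+c/\sqrt n$. The two-point argument for $F=D(P,Q)$ gives the result.

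For large $s$, take $t$ and $\ell$ as in Section S.5, and set

$$B=\max\{B_0,2\lfloor t/256\rfloor\},\qquad h=\ell+4,\qquad\alpha=\frac1{2h},\qquad\beta=\frac12.$$

For large $B_0$, we have $\exp^{(2)}(c_1\log B)\ge128(B+2)\ge t$. By the definition of $\log^*$, we also have $\exp^{(\ell+1)}(t)\ge s$. Since $t\le s$, condition (11) holds.

Moreover $\lambda\le C\max(1,n/s)$. So case (i) of Lemma 1 permits $\delta=c\min(1,\sqrt{s/n})$. Lemma 4 gives the lower bound $c\min(\alpha,\beta\delta)\ge c'\psi(s,n)$. ∎

**Theorem 4(b).** Take $\alpha=\beta=1/h$, so that all the triples lie in $\Theta(s,h)$. For $h=2$, let $B=2\lfloor s/256\rfloor$. For $h\ge3$, let $B$ be the least even integer with $c_1\log B\ge\log^{(h-1)}s$.

For $s\ge C_h$, condition (11) holds and $\log B\le C\log^{(h-1)}s$. If $n\le cs/\log^{(h-1)}s$, then $\lambda\le16nB/s\le c_0B/\log B$. Case (ii) of Lemma 1 permits $\delta=1$, and Lemma 4 gives the lower bound $c/h$. ∎
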